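# On local solutions of empirical chance constrained programs

Claude

*Autonomous unpublished manuscript*

Abstract:

Linear chance constrained programs are studied when the distribution is replaced by the empirical measure of $n$ observations. We describe the points which are optimal for the empirical program within distance $r$, as $r\to0$. The results are local. They require smoothness and regularity assumptions and exclude active deterministic constraints. For $r\ll(\log n)/n$ these solutions approach every regular boundary point of the true feasible set. For $(\log n)/n\ll r\ll n^{-1/3}$ they fill a convex body, of explicit size and shape, around each nondegenerate Karush–Kuhn–Tucker point, including saddle points and maxima. The spurious solutions near such a point disappear if and only if $r\gg n^{-1/3}$. We also find the critical constant at the first threshold and the limit law at the second.

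The subject of this paper is the program

$$\min\{f(x):\ x\in\mathbb R^m,\ \mu(\{z:\ x\in X(z)\})\ge p_o\},\qquad X(z):=\{x:\ Ax\ge b\}.\tag{1}$$

Here $m\ge2$, $f$ is twice continuously differentiable, $p_o\in(0,1)$, and $\mu$ is the distribution of $z=(A,b)$. Both the matrix $A$, with rows $a_1,\dots,a_s$, and the vector $b$ may be random. Let $\mu_n$ be the empirical measure of $n$ independent observations (scenarios), and let $C_n$ be the feasible set of (1) with $\mu_n$ in place of $\mu$. We study the set of local solutions of radius $r$,

$$S_n(r):=\{x\in C_n:\ f(x)\le f(x')\ \text{ for all } x'\in C_n \text{ with } \|x'-x\|\le r\}.\tag{2}$$

Römisch and Schultz [16] proved that local solutions persist. Under a lower semicontinuity condition, each bounded complete local minimizing set (CLM set) of (1) has a CLM set of the perturbed program nearby, provided the perturbation is small in a suitable discrepancy. The quantitative theory that followed ([17],[6],[7],[10]) concerns global solutions, or solutions relative to a fixed neighbourhood.

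Someone who has computed a local solution of the empirical program needs the converse: is it close to a local solution of (1)? For smooth empirical risks such converses are known [12]. For chance constraints, the guarantees for the local methods in [9],[19],[20] refer to the empirical program itself. Peña-Ordieres, Luedtke and Wächter [14] observe that this program has artificial local minima, whose number grows with $n$, and they smooth the constraint for this reason. Stationary points of continuous surrogates are studied in [3], and Clarkson [2] bounds the number of local minima in hyperplane arrangements. These works do not locate the artificial minima or determine how far they remain optimal.

We answer both questions near regular points $x_o$ of the true constraint surface, under assumptions (A1) and (A2) below. KKT stands for Karush–Kuhn–Tucker.

| radius | behaviour of $S_n(r)$ near $x_o$ |
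|---|---|
| $r\ll(\log n)/n$ | It approaches $x_o$, stationary or not (Theorem 5). |
| $r\sim t(\log n)/n$ | It approaches $x_o$ if $tR(x_o)<1$ and stays away if $tR(x_o)>1$. The entropy $R$ vanishes exactly at KKT points (Theorem 5). |
| $(\log n)/n\ll r\ll n^{-1/3}$ | At a nondegenerate KKT point it converges, after rescaling, to a deterministic convex body (Theorem 7). |
| $r\sim tn^{-1/3}$ | At such a point it converges, after rescaling, to a finite random set (Theorem 8). |
| $n^{-1/3}\ll r\ll1$ | At such a point it equals the CLM set of [16] if $x_o$ is a local minimizer, and is empty otherwise (Theorem 8). |

For convex $f$ and local search by exchanging scenarios, the thresholds become $\log n$ and $n^{2/3}$ scenarios (Corollary 9). For random right-hand sides the limits are computed in Corollary 10.

The main tool is a functional limit law for the increments of the empirical process along the random surface $\mathrm{bd}\,C_n$ (Propositions 3 and 4). Laws of this type for windows placed in a deterministic region go back to Erdős and Rényi [5], Deheuvels and Mason [4] and Mason [11]. Here the windows have to lie on a surface determined by the same sample, and distant windows may share their observations. The latter leads to one entropy bound for each subset of the rows, much as in the second moment method for small subgraphs [1]. The Gaussian limit in Theorem 8 and the shell argument in Lemma 6 adapt the method of Kim and Pollard [8].

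We now fix notation and assumptions. Let $\|\cdot\|$ be any norm on $\mathbb R^m$, $B$ its closed unit ball and $B(x,r):=x+rB$. Put

$$X^-(x):=\{z: Ax\ge b\},\quad \Phi(x):=\mu(X^-(x)),\quad N(x):=n\mu_n(X^-(x)),\quad \xi:=N-n\Phi,$$

and let $\Gamma:=\{\Phi=p_o\}$, $k:=\lceil np_o\rceil$, $u_i(x):=b_i-a_i^Tx$. The set $C_n=\{N\ge k\}$ is closed. The set $S_n(r)$ decreases in $r$, and its points with $\nabla f\ne0$ lie in $\mathrm{bd}\,C_n$. The letters $c,K$ denote positive constants independent of $n$, and "whp" means with probability tending to one. Throughout we assume:

(A1) $A$ is bounded, and $(A,b)$ is scaled so that $|a_i^Tv|\le\|v\|$. The conditional distribution function $F(\cdot|A)$ of $b$ is twice continuously differentiable, with first and second derivatives bounded uniformly in $A$.

(A2) There are subspaces $W_i\neq\{0\}$ and $\beta>0$ such that $a_i\in W_i$ almost surely and $\mu(|a_i^Tv|\le\theta)\le K\theta^\beta$ for all $\theta>0$ and all unit vectors $v\in W_i$.

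Condition (A2) admits nonzero deterministic rows as well as sparse or fully random ones. For nonempty $J\subseteq\{1,\dots,s\}$ put $W_J:=\sum_{i\in J}W_i$ and $d_J:=\min\{\dim W_J,\,m-1\}$.

Fix $x_o\in\Gamma$, and let $\mu_A$ be the law of $A$. On the triples $(i,A,u)$ with $u\in\mathbb R$, consider the measure and the functions

$$\lambda:=\partial_iF(Ax_o|A)\,\mu_A(dA)\,du,\qquad \chi_v(i,A,u):=1\{u\le a_i^Tv\}-1\{u\le0\}.$$

Then $\int\chi_v\,d\lambda=\nabla\Phi(x_o)^Tv$. The number $\omega(v):=\lambda(\chi_v<0)$ is the rate at which scenarios are lost in direction $v$. Indeed, Taylor expansion of $F(Ax|A)-F(\min\{Ax,Ax'\}|A)$ gives

$$\mu(X^-(x)\setminus X^-(x'))=\omega(x'-x)+o(\|x'-x\|)\qquad(x,x'\to x_o).\tag{3}$$

We call $x_o$ *regular* if $\nabla f(x_o)\ne0$, $\nabla\Phi(x_o)\ne0$, and

(R1) $\nabla\Phi(x_o)\notin W_J$ whenever $W_J\ne\mathbb R^m$;

(R2) $\omega(v)>0$ for all $v\ne0$ with $\nabla f(x_o)^Tv\le0$.

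Let $T:=\nabla\Phi(x_o)^\perp$. By (R1), the orthogonal projection of $T$ into $W_J$ has rank $d_J$.

A regular point is a *KKT point* if $\nabla f(x_o)$ is a positive multiple of $\nabla\Phi(x_o)$. In that case we scale $f$ so that the two gradients agree, and put $Q:=\nabla^2(f-\Phi)(x_o)$. The point is *nondegenerate* if the form $Q$ is nonsingular on $T$. It is then a local minimizer of (1) exactly when $Q$ is positive definite on $T$.

Two ranges of $r=r_n$ will be treated together. Let $\ell(w):=w\log w-w+1$ for $w\ge0$, and $\ell(w):=\infty$ for $w<0$.

(I) $r=t(\log n)/n$ with fixed $t>0$. Put $\Lambda:=\log n$, $\varepsilon:=1$ and $I_J(g):=\int_{\{i\in J\}}\ell(1+g)\,d\lambda$.

(II) $nr/\log n\to\infty$ and $nr^3\to0$. Put $t:=1$, $\Lambda:=\frac12\log\frac1{nr^3}$, $\varepsilon:=\sqrt{\Lambda/(nr)}$ and $I_J(g):=\frac12\int_{\{i\in J\}}g^2\,d\lambda$.

In case (II) we have $\varepsilon\to0$. In both cases $\Lambda\to\infty$ and, for every $K$,

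$$nr\varepsilon^2=t\Lambda,\qquad \varepsilon/r=e^{(1+o(1))\Lambda},\qquad \Lambda^Kn^{-1/2}=o(\varepsilon).\tag{4}$$

A *profile* is a function $g\in L^1(\lambda)$ vanishing for $|u|>2$. Write $I:=I_{\{1,\dots,s\}}$ and

$$\mathcal K:=\{\text{profiles } g:\ tI_J(g)\le d_J\text{ for all }J\},$$

$$G_g(v):=\int\chi_vg\,d\lambda,\qquad \xi_x(v):=\frac{\xi(x+rv)-\xi(x)}{nr\varepsilon}.$$

The supremum norm on $2B$ is denoted by $\|\cdot\|_\infty$. The set $\mathcal K$ is convex, closed and uniformly integrable, hence weakly compact in $L^1(\lambda)$. Since $\lambda(\chi_v\ne\chi_{v'})\le K\|v-v'\|$, the family $\{G_g:g\in\mathcal K\}$ is equicontinuous and compact in $C(2B)$. The profile $g_o:=1\{-2\le u\le0\}$ satisfies $G_{g_o}=-\omega$ on $2B$.

When bounding probabilities of events determined by $N$ near $x_o$, we may replace the sample by a Poisson process $\Pi$ of intensity $n\mu$. To see this, note that such an event $\mathcal E$ depends only on the points in a set $Z$ with $\mu(Z)<1$. The sample is $\Pi$ conditioned to have $n$ points, and this condition has probability at least $cn^{-1/2}$. Its intersection with $\mathcal E$ has probability at most $\mathbb P(\mathcal E)\max_j\mathbb P(\Pi(Z^c)=j)\le Kn^{-1/2}\mathbb P(\mathcal E)$. So the replacement costs a constant factor only. We work with $\Pi$ until the end of the proof of Proposition 4.

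<u>Lemma 1:</u>

Let $\Pi$ be a Poisson process of intensity $\nu$, let $\mathcal D$ be a suitably measurable Vapnik–Chervonenkis (VC) class, and let $\nu(D)\le L$. Then, for $\delta>0$,

$$\mathbb P\Big(\sup_{E\in\mathcal D}|(\Pi-\nu)(E\cap D)|\ge\delta\Big)\le K\exp\big(-c\,\delta\log(1+\delta/L)\big),$$

where $c,K$ depend only on the VC dimension.

<u>Proof:</u>

If $\delta\ge8L$, the event forces $\Pi(D)\ge\delta$, which has probability at most $(eL/\delta)^\delta$. Let $\delta<8L$. By Bernstein's inequality, $j:=\Pi(D)$ satisfies $|j-\nu(D)|\le\delta/2$, and hence $j\le5L$, except with probability $2e^{-c\delta^2/L}$. Given $j$, the points in $D$ are independent. For $j$ independent observations, the discrepancy over a VC class exceeds $w$ with probability at most $Ke^{-jw^2}$ ([18], Theorem 2.14.9). Take $w=\delta/(2j)$ and use $\delta^2/L\ge\delta\log(1+\delta/L)$. □

Our classes consist of Boolean combinations of boundedly many half-spaces, so the lemma applies to them. Put $\mathrm{osc}(x,h):=\sup_{x'\in B(x,h)}|\xi(x')-\xi(x)|$. Only scenarios with $|u_i(x)|\le h$ for some $i$ contribute, and they have measure at most $Kh$. Hence

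$$\mathbb P(\mathrm{osc}(x,h)\ge\delta)\le Ke^{-c\delta\log(1+\delta/(nh))},\qquad \mathbb P(\sup|\xi|\ge\delta\sqrt n)\le Ke^{-c\delta^2},\tag{5}$$

the latter for $\delta\le\sqrt n$. If $\nu=n\mu$ and $\mu(D)\le\theta r$, then by (4) and concavity of the logarithm, the supremum in Lemma 1 exceeds $\kappa nr\varepsilon$ with probability at most

$$K\exp\big(-c\,\kappa\log(1+\kappa/\theta)\,\Lambda\big).\tag{6}$$

This is $O(e^{-(m+1)\Lambda})$ if $\theta$ is small for given $\kappa$, or if $\kappa$ is large for given $\theta$.

Next we separate the rows. Let $\bar x=\bar x_n\in\Gamma$ tend to $x_o$, and let $\rho\to0$ with $r=o(\rho)$. Consider the disjoint sets

$$Z_0:=\{u_j(\bar x)<-3\rho\ \ \forall j\},\qquad Z_i:=\{|u_i(\bar x)|\le3\rho,\ \ u_j(\bar x)<-3\rho\ \ \forall j\ne i\}.$$

For $x\in B(\bar x,2\rho)$ put $Z_i(x):=Z_i\cap\{|u_i(x)|\le2r\}$, and define $\pi_x(z):=(i,A,u_i(x)/r)$ on $Z_i(x)$.

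<u>Lemma 2:</u>

The following hold for large $n$, uniformly in $x\in B(\bar x,2\rho)$ and $v\in2B$.

(i) The image of $\mu/r$ under $\pi_x$ tends in total variation to the restriction of $\lambda$ to $\{|u|\le2\}$. The set $Z_i(x)$, and $\pi_x$ on it, depend on $x$ only through its projection onto $W_i$.

(ii) The function $1_{X^-(x+rv)}-1_{X^-(x)}$ equals $\chi_v\circ\pi_x$ on $\bigcup_iZ_i(x)$. Elsewhere it vanishes outside a set $D(x)$ with $\mu(D(x))=o(r)$.

(iii) $Z_0\subseteq X^-(x+rv)$ and $\mu(Z_0)=p_o+O(\rho)$.

<u>Proof:</u>

The image measure in (i) has density $\partial_iF(w|A)$ with respect to $\mu_A(dA)\,du$, where $w_i=a_i^Tx+ru$ and $w_j=a_j^T\bar x-3\rho$ for $j\ne i$. Thus (i) follows from (A1) and $a_i\in W_i$.

On $Z_i$, all rows except the $i$-th are satisfied throughout $B(\bar x,3\rho)$. This gives the formula in (ii). Any other scenario at which the difference is nonzero has $|u_i(x)|\le2r$ and $|u_j(\bar x)|\le3\rho$ for some $i\ne j$. By (A1) these scenarios have measure $O(r\rho)$. Part (iii) is immediate from (A1). □

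The next two propositions show that the local shapes of $\xi$ which occur at the level $N=k$ are exactly the functions $G_g$ with $g\in\mathcal K$.

<u>Proposition 3:</u>

Let $x_o$ be regular, assume (I) or (II), and let $\kappa>0$. Let $\rho\to0$ with $\varepsilon/\Lambda\le\rho=O(\varepsilon)$. With probability $1-o(1/\Lambda)$:

(i) for every $x\in\mathrm{bd}\,C_n\cap B(x_o,\rho)$ there is $g\in\mathcal K$ with $\|\xi_x-G_g\|_\infty\le\kappa$;

(ii) $\mathrm{bd}\,C_n\cap B(x_o,\rho)$ is covered by at most $e^{(m-1+\kappa)\Lambda}$ balls of radius $r/\Lambda$.

<u>Proof:</u>

Take $\bar x=x_o$, and let $\mathcal N$ be a maximal $r/\Lambda$-separated subset of $B(x_o,2\rho)$. By (4), nets of this mesh in $B(x_o,3\rho)$ have at most $e^{(m+o(1))\Lambda}$ points. So events of probability $O(e^{-(m+1)\Lambda})$ may be excluded at all their points simultaneously.

By (6) there is $\eta>0$ for which we may assume that $\|\xi_x\|_\infty\le K$, and that $|\xi_x(v)-\xi_x(v')|\le\kappa$, whenever $x\in B(x_o,2\rho)$ and $\|v-v'\|\le\eta$. We decrease $\eta$ so that the second inequality also holds for all $G_g$, $g\in\mathcal K$. By (5) we may assume $\sup|\xi|\le\Lambda\sqrt n$.

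Let $\mathcal V$ be a finite $\eta$-net of $2B$. Partition $\{|u|\le2\}$ into finitely many cells $E$ according to the values of $i$ and of $\chi_v$, $v\in\mathcal V$. Put $m_E(x):=n\mu(\pi_x^{-1}E)=nr(\lambda(E)+o(1))$. Define a profile $g_x$ by

$$g_x:=\frac1\varepsilon\Big(\frac{\Pi(\pi_x^{-1}E)}{m_E(x)}-1\Big)\quad\text{on cells with }\lambda(E)>0,$$

and $g_x:=0$ on the other cells. For any fixed $\kappa'>0$ we may assume that

$$|g_x|\le K,\qquad |g_x-g_{x'}|\le\kappa',\qquad |\xi_x(v)-G_{g_x}(v)|\le\kappa'\tag{7}$$

for $v\in\mathcal V$ and $x,x'\in B(x_o,2\rho)$ with $\|x-x'\|\le r/\Lambda$. Here $K$ does not depend on $\kappa'$. Indeed, at points of $\mathcal N$ the first and third bounds follow from (6) and Lemma 2, because $D(x)$ and the preimages of null cells have measure $o(r)$. When $x$ moves within distance $2r/\Lambda$ of a net point, the sets $\pi_x^{-1}E$, $X^-(x)$ and $X^-(x+rv)$ change only inside a fixed set of measure $O(r/\Lambda)$. Another application of (6) therefore gives all of (7).

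Summing over the non-null cells with index in $J$, put

$$\Theta_J(x):=\sum_E m_E(x)\,\ell\big(\Pi(\pi_x^{-1}E)/m_E(x)\big).$$

Under (7) we have $\Theta_J(x)=(tI_J(g_x)+o(1))\Lambda$. The summands are independent, and by Chernoff's bound each exceeds $w$ with probability at most $2e^{-w}$. Thus $\mathbb Ee^{\gamma\Theta_J(x)}$ is bounded for each $\gamma<1$, and

$$\mathbb P\big(\Theta_J(x)>(d_J+2\kappa')\Lambda\big)\le Ke^{-(d_J+\kappa')\Lambda}.\tag{8}$$

Suppose first that $W_J\ne\mathbb R^m$. Then $\Theta_J(x)$ depends only on the projection of $x$ onto $W_J$. The projection of $B(x_o,\rho)$ has an $r/\Lambda$-net of at most $e^{(d_J+o(1))\Lambda}$ points. By (8), we may assume that every $x\in B(x_o,\rho)$ is within $r/\Lambda$ of a point $x'$ with $\Theta_J(x')\le(d_J+2\kappa')\Lambda$.

Now let $W_J=\mathbb R^m$, so that $d_J=m-1$. Call $x'\in\mathcal N$ *marked* if

$$|N(x')-k|\le K_1nr\qquad\text{and}\qquad|\Phi(x')-p_o|\le K_1r+2\Lambda n^{-1/2}.$$

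If $x'$ is within $r/\Lambda$ of $\mathrm{bd}\,C_n$, then $B(x',r)$ contains feasible and infeasible points. Hence $x'$ is marked, provided $K_1$ is large.

As $\nabla\Phi(x_o)\neq0$, the second condition holds for at most $e^{(m-1+o(1))\Lambda}(1+1/(r\sqrt n))$ net points. Given the process outside $Z_0$, the first condition confines $\Pi(Z_0)$ to $O(nr)$ values. It therefore has conditional probability at most $K\min\{1,r\sqrt n\}$. So the expected number of marked points is at most $e^{(m-1+o(1))\Lambda}$, which proves (ii). Since $\Theta_J$ is determined by the process outside $Z_0$, the expected number of marked points at which the event in (8) occurs is at most $e^{-(\kappa'-o(1))\Lambda}$.

Combine the two cases with (7) and take $\kappa'$ small. Every $x\in\mathrm{bd}\,C_n\cap B(x_o,\rho)$ then satisfies $tI_J(g_x)\le(1+\kappa)d_J$ for all $J$. By convexity, $g:=g_x/(1+\kappa)$ lies in $\mathcal K$. Moreover $\|\xi_x-G_g\|_\infty\le K\kappa$ with $K$ independent of $\kappa$. This proves (i). □

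<u>Proposition 4:</u>

Let $x_o$ be regular and assume (I) or (II). Let $g\in\mathcal K$, $\kappa>0$, and let $\bar x=\bar x_n\in\Gamma$ be deterministic with $\bar x\to x_o$. Then whp $B(\bar x,2\varepsilon/\Lambda)$ contains a point $x$ with

$$N(x)=k\qquad\text{and}\qquad\|\xi_x-G_g\|_\infty\le\kappa.$$

Whp it even contains at least $e^{(m-1-tI(g)-\kappa)\Lambda}$ such points at mutual distances at least $r\Lambda$.

<u>Proof:</u>

Truncate $g$ and multiply it by a factor slightly below one. This changes $G_g$ arbitrarily little and does not increase $I(g)$. So we may assume that $g$ is bounded, that $\inf g>-1$ in case (I), and that for some $\gamma\in(0,\kappa/s)$

$$tI_J(g)+s\gamma<d_J\quad\text{for all }J.$$

Put $\rho:=\varepsilon/\Lambda$. Let $\mathcal Y$ consist of the points in $\rho B$ of a cubic lattice in $T$ with mesh $r\Lambda^2$. It has $M=e^{(m-1+o(1))\Lambda}$ elements. Fix $K_o>0$. For $y\in T\cap\rho B$ and $|\tau|\le K_o\sqrt{np_o}$, let $x(y,\tau)$ be the point near $\bar x$ on the line $\bar x+y+\mathbb R\nabla\Phi(x_o)$ at which $n\Phi=k+\tau$. By (4) and the implicit function theorem it lies in $B(\bar x,2\rho)$. Its derivative in $\tau$ is $O(1/n)$, and its derivative in $y$ tends uniformly to the inclusion $T\subset\mathbb R^m$.

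*Change of measure.* For $x=x(y,\tau)$ put $h_x:=\varepsilon\,g\circ\pi_x$ on $\bigcup_iZ_i(x)$ and $h_x:=0$ elsewhere. Let

$$L_{x,i}:=\exp\Big(\int_{Z_i}\log(1+h_x)\,d\Pi-n\int_{Z_i}h_x\,d\mu\Big),\qquad L_x:=\prod_iL_{x,i}.$$

Under $\mathbb P_x:=L_x\mathbb P$ the process is Poisson with intensity $n(1+h_x)\mu$. Put $\tilde N(x):=N(x)-\Pi(Z_0)$, and let $\mathcal H_x$ be the event that

$$\|\xi_x-G_g\|_\infty\le\kappa,\qquad \log L_{x,i}\le(tI_{\{i\}}(g)+\gamma)\Lambda\ \ \forall i,\qquad|\tilde N(x)-\mathbb E\tilde N(x)|\le\rho^{1/4}\sqrt n.$$

Then $\mathbb P_x(\mathcal H_x)\to1$ uniformly, for the following reasons.

- By Lemma 2, $\xi_x$ has $\mathbb P_x$-mean $G_g+o(1)$. Lemma 1 bounds the probability of a deviation $\kappa/2$ by $Ke^{-c\Lambda}$.
- The variable $\log L_{x,i}$ has $\mathbb P_x$-mean $n\int_{Z_i}\ell(1+h_x)\,d\mu=(tI_{\{i\}}(g)+o(1))\Lambda$ and variance $O(\Lambda)$.
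- The variable $\tilde N(x)$ has variance $O(n\rho)$, and the change of measure shifts its mean by $O(nr\varepsilon)=o(\sqrt{n\rho})$.

Both $L_x$ and $\mathcal H_x$ are determined by the process outside $Z_0$. Let $\varphi_n$ be the centred normal density with variance $np_o$. On $\mathcal H_x$, the local limit theorem for $\Pi(Z_0)$ gives

$$\mathbb P\big(N(x)=k\mid\Pi\text{ outside }Z_0\big)=(1+o(1))\varphi_n(\tau).$$

Define

$$U_y:=\int L_x1_{\mathcal H_x}1\{N(x)=k\}\,d\tau,\qquad U:=\frac1M\sum_{y\in\mathcal Y}U_y.$$

Then $\mathbb EU\to q$, the standard normal measure of $[-K_o,K_o]$.

*The second moment.* With $x'=x(y',\tau')$, the same conditioning yields

$$\mathbb EU_yU_{y'}\le(1+o(1))\int\varphi_n(\tau)\int\mathbb E\big[L_xL_{x'}1_{\mathcal H_{x'}}1\{N(x')=N(x)\}\big]\,d\tau'\,d\tau.\tag{9}$$

Let $J=J(x,x')$ be the set of those $i$ for which the projection of $x-x'$ onto $W_i$ has norm at most $r\Lambda^{2+2/\beta}$. For $i\in J$ we bound $L_{x',i}$ by means of $\mathcal H_{x'}$. For $i\notin J$, (A1) and (A2) give

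$$\mu(Z_i(x)\cap Z_i(x'))\le Kr\,\mu(|a_i^T(x-x')|\le4r)\le Kr\Lambda^{-2},$$

so that $n\int_{Z_i}h_xh_{x'}\,d\mu=o(1)$. Hence $L_x\prod_{i\notin J}L_{x',i}$ is $1+o(1)$ times the density of a Poisson law. The intensity of this law differs from $n\mu$ by a factor $1+O(\varepsilon)$ on a set of measure $O(r)$. Let $w$ be the probability of $N(x')=N(x)$ under it. With $I_\emptyset:=0$, the expectation inside (9) is at most

$$(1+o(1))\,e^{(tI_J(g)+|J|\gamma)\Lambda}\,w.$$

Under this law, $N(x')-N(x)$ is a difference of independent Poisson variables with means $\alpha,\alpha'$. Up to errors $O(\varepsilon n\min\{r,\|x-x'\|\})$,

$$\alpha-\alpha'=\delta:=\tau'-\tau,\qquad\alpha+\alpha'=n\mu(X^-(x)\triangle X^-(x')).$$

By (3) and (R2), the last expression is of exact order $n\|x-x'\|$. We have $w=e^{-\alpha-\alpha'}\mathrm I_0(2\sqrt{\alpha\alpha'})$, where the Bessel function satisfies $\mathrm I_0(u)\sim e^u/\sqrt{2\pi u}$ as $u\to\infty$. This gives

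$$w\le\frac K{\sqrt{1+\alpha+\alpha'}}\exp\Big(-\frac{(\alpha-\alpha')^2}{4(\alpha+\alpha')}\Big).\tag{10}$$

It also shows that $w$ is asymptotic to the normal density with mean $\alpha-\alpha'$ and variance $\alpha+\alpha'$ at zero, when $\alpha+\alpha'\to\infty$ and $(\alpha-\alpha')^2=O(\alpha+\alpha')$.

Let $y\ne y'$ and $\sigma^2:=n\mu(X^-(x)\triangle X^-(x(y',\tau)))$. Then $\sigma^2$ is of order $n\|y-y'\|\ge cnr\Lambda^2$, so $nr\varepsilon=o(\sigma)$. Thus

$$\alpha-\alpha'=\delta+o(\sigma),\qquad c\sigma^2\le\alpha+\alpha'=\sigma^2+O(|\delta|)+o(\sigma).$$

By (10) and dominated convergence in the variable $\delta/\sigma$, we have uniformly

$$w\le K\sigma^{-1}e^{-c|\delta|/\sigma},\qquad\int w\,d\tau'\le1+o(1).\tag{11}$$

So the terms with $y\ne y'$ and $J=\emptyset$ contribute at most $q+o(1)$ to $\mathbb EU^2$.

Next fix $J\ne\emptyset$, $x$ and $\tau'$. Choose $d_J$ lattice directions on whose span the projection onto $W_J$ is injective. With the other coordinates of $y'$ fixed, the projection of $x(y',\tau')$ is uniformly bi-Lipschitz in these $d_J$ coordinates. Therefore at most $Me^{-(d_J-o(1))\Lambda}$ points $y'$ have $J(x,x')=J$. The values of $\sigma$ lie in $O(\Lambda)$ dyadic intervals. By (11), $w$ is thus bounded, for all $y'\ne y$, by one function of $\delta$ with integral $O(\Lambda)$. These terms contribute at most $e^{(tI_J(g)+s\gamma-d_J+o(1))\Lambda}\to0$.

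Finally let $y=y'$. Then $n\|x-x'\|\le K|\delta|$, and so $\alpha+\alpha'\le K|\delta|$. For $|\delta|\ge K\Lambda$ we have $|\alpha-\alpha'|\ge|\delta|/2$. In case (I) this holds because $nr=t\Lambda$, and in case (II) because $\varepsilon\to0$. By (10), $\int w\,d\tau'=O(\Lambda)$, and therefore

$$M^{-2}\sum_y\mathbb EU_y^2\le e^{-(m-1-tI(g)-s\gamma-o(1))\Lambda}\to0.\tag{12}$$

*Conclusion.* We have shown $\mathbb EU^2\le q+o(1)$. Chebyshev's inequality gives $\mathbb P(U<q/2)\le4(1-q)/q+o(1)$. By the Cauchy–Schwarz inequality,

$$U^2\le\#\{y:U_y>0\}\cdot M^{-2}\sum_yU_y^2.$$

Each $y$ with $U_y>0$ supplies a point of the required kind, and these points are at least $cr\Lambda^2$ apart. Apply Markov's inequality to (12), and then let $K_o\to\infty$, so that $q\to1$. □

To turn local shapes into local solutions we use the argument behind the persistence of CLM sets in [16]. Let $x\in C_n$ and $\theta\in(0,1)$, and suppose that

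$$x+rv\in C_n,\quad f(x+rv)\le f(x),\quad\|v\|\le1+\theta\qquad\text{imply}\qquad\|v\|<\theta.\tag{13}$$

Then the minimizers of $f$ on $C_n\cap B(x,(1+\theta)r)$ lie in $B(x,\theta r)$, and hence in $S_n(r)$.

Put $H:=\{v\in B:\nabla f(x_o)^Tv\le0\}$. With $I_J$ as in case (I), define

$$R(x_o):=\inf\Big\{\max_J\frac{I_J(g)}{d_J}:\ g\text{ a profile},\ \ \nabla\Phi(x_o)^Tv+G_g(v)\le0\ \text{ for all }v\in H\Big\}.\tag{14}$$

This is the entropy needed to make $x_o$ look optimal.

<u>Theorem 5:</u>

Let $x_o$ be regular. Then $R(x_o)<\infty$, and $R(x_o)=0$ if and only if $x_o$ is a KKT point. Suppose that $nr/\log n\to t\in[0,\infty]$.

(i) If $t<\infty$ and $tR(x_o)<1$, then $\mathrm{dist}(x_o,S_n(r))\to0$ in probability.

(ii) If $R(x_o)>0$ and $tR(x_o)>1$, then some fixed neighbourhood of $x_o$ is whp disjoint from $S_n(r)$.

<u>Proof:</u>

The profile $-1\{|u|\le2\}$ is admissible in (14), so $R(x_o)<\infty$. Since $I(g)\to0$ forces $g\to0$ in $L^1$, we have $R(x_o)=0$ exactly when $\nabla\Phi(x_o)^Tv\le0$ on $H$. This is the KKT condition.

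By monotonicity in $r$ it suffices to treat case (I). There, uniformly in $v\in2B$ as $x\to x_o$,

$$N(x+rv)-N(x)=nr\big(\nabla\Phi(x_o)^Tv+\xi_x(v)+o(1)\big).\tag{15}$$

(i) Choose an admissible profile with $tI_J<d_J$ for all $J$, and add a small positive multiple of $g_o$. By (R2), this gives $g\in\mathcal K$ such that $\Psi(v):=\nabla\Phi(x_o)^Tv+G_g(v)$ is negative on $H\setminus\{0\}$. By continuity there are $\theta\in(0,1)$ and $\kappa>0$ with

$$\Psi(v)\le-3\kappa\quad\text{whenever }\theta\le\|v\|\le1+\theta\text{ and }\nabla f(x_o)^Tv\le\kappa.$$

Take $x$ from Proposition 4 with $\bar x=x_o$. By (15),

$$N(x+rv)\le k-\kappa nr\quad\text{if }\theta\le\|v\|\le1+\theta\text{ and }f(x+rv)\le f(x).\tag{16}$$

Hence (13) holds.

(ii) No $g\in\mathcal K$ is admissible in (14). The vectors with $\nabla f(x_o)^Tv<0$ are dense in $H$, and $\{G_g:g\in\mathcal K\}$ is compact. So there is $\kappa>0$ such that each $g\in\mathcal K$ has some $v\in B$ with

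$$\nabla f(x_o)^Tv\le-\kappa,\qquad\nabla\Phi(x_o)^Tv+G_g(v)\ge3\kappa.$$

Let $\rho\to0$ with $\rho\ge1/\Lambda$. By Proposition 3 and (15), with probability $1-o(1/\Lambda)$ every point of $\mathrm{bd}\,C_n\cap B(x_o,\rho)$ has a better feasible point within distance $r$. Thus $\mathbb P(S_n(r)\cap B(x_o,\rho)\ne\emptyset)=o(1/\Lambda)$ for every such sequence $\rho$.

Suppose that for each fixed radius this probability exceeded $1/\Lambda$ for infinitely many $n$. A diagonal choice of $\rho$ would then contradict the last estimate. □

We turn to nondegenerate KKT points. From now on $V$ is a sufficiently small closed ball around $x_o$. At a KKT point $\nabla f(x_o)\perp T$. So for $x$ near $x_o$ and small $r$, each $v\in T\cap B$ can be corrected in the direction $\nabla f(x_o)$ to a vector $v'$ with

$$v'=v+O(\|x-x_o\|+r),\qquad f(x+rv')=f(x)-r^3.\tag{17}$$

<u>Lemma 6:</u>

Let $x_o$ be a regular, nondegenerate KKT point. In case (II) there is $K$ such that whp $S_n(r)\cap V\subseteq B(x_o,K\varepsilon)$. If $\liminf nr^3>0$, then $S_n(r)\cap V$ lies within distance $O_{\mathbb P}(n^{-1/3})$ of $x_o$.

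<u>Proof:</u>

For the second assertion we may assume $r=tn^{-1/3}$, and we then put $\varepsilon:=r$. In both situations (5) shows that $|\Phi-p_o|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\varepsilon)$ on $\mathrm{bd}\,C_n\cap V$.

Let $x\in S_n(r)\cap V$ with $\rho:=\|x-x_o\|\ge2^{j_o}\varepsilon$. The unit vector $y:=(x-x_o)/\rho$ is then close to $T$. By nondegeneracy there is $v\in T$ with $\|v\|=\frac12$ and $y^TQv\le-3c$. Take $v'$ from (17) and expand $\nabla(f-\Phi)$ at $x_o$. For $V$ small and $j_o$ large we obtain $\Phi(x+rv')-\Phi(x)\ge cr\rho$. But $N(x+rv')<N(x)$, because $x\in S_n(r)$. Hence $\mathrm{osc}(x,r)\ge cnr\rho$.

Cover each shell $2^j\varepsilon\le\|x-x_o\|\le2^{j+1}\varepsilon$ that meets $V$ by balls of radius $r$. By (5), such an $x$ exists with probability at most

$$o(1)+K\sum_{j\ge j_o}(2^j\varepsilon/r)^m\exp(-c\,4^jnr\varepsilon^2).$$

In case (II) this tends to zero for large $j_o$, by (4). For $r=tn^{-1/3}$ the sum does not depend on $n$ and tends to zero as $j_o\to\infty$. □

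With $\mathcal K$ as in case (II), put

$$\Sigma:=\{y\in T:\ \text{there is }g\in\mathcal K\text{ with }G_g(v)\le y^TQv\text{ for all }v\in T\cap B\}.$$

<u>Theorem 7:</u>

Let $x_o$ be a regular, nondegenerate KKT point, and let $nr/\log n\to\infty$ and $nr^3\to0$. Then $\Sigma$ is a compact convex neighbourhood of $0$ in $T$, and

$$\sqrt{\frac{2nr}{\log(1/(nr^3))}}\;\big(S_n(r)\cap V-x_o\big)\ \longrightarrow\ \Sigma$$

in probability in the Hausdorff distance. The largest $r$-separated subset of $S_n(r)\cap V$ has $(nr^3)^{-(m-1)/2+o_{\mathbb P}(1)}$ elements.

<u>Proof:</u>

The pairs $(y,g)$ in the definition of $\Sigma$ form a convex set. Compactness of $\Sigma$ follows from nondegeneracy and compactness of $\{G_g:g\in\mathcal K\}$. By (R2), a small positive multiple of $g_o$ serves for all small $y\in T$.

Let $x=x_o+\varepsilon y$ with $y$ bounded. Since $r=o(\varepsilon)$, expansion of $\nabla(f-\Phi)$ gives, uniformly in $v\in2B$,

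$$\frac{N(x+rv)-N(x)}{nr\varepsilon}=\frac{f(x+rv)-f(x)}{r\varepsilon}-y^TQv+\xi_x(v)+o(1).\tag{18}$$

Suppose $x\in S_n(r)\cap V$. By Lemma 6 and its proof we may assume that $y$ is bounded and $\mathrm{dist}(y,T)=o(1)$. Proposition 3 provides $g\in\mathcal K$ with $\|\xi_x-G_g\|_\infty\le\kappa$. For $v\in T\cap(1-\kappa)B$, the vector $v'$ from (17) makes the left side of (18) negative. Hence $G_g(v)\le y^TQv+\kappa+o(1)$ for all these $v$. As $\kappa$ is arbitrary, compactness shows that whp all such $y$ lie in any prescribed neighbourhood of $\Sigma$.

Conversely, let $y\in\Sigma$ with profile $g$. Move $(y,g)$ slightly towards $(0,\gamma g_o)$, where $\gamma>0$ and $\gamma g_o\in\mathcal K$. We may then assume that $\Psi(v):=G_g(v)-y^TQv$ is negative on $(T\cap B)\setminus\{0\}$. Choose $\theta,\kappa>0$ such that $\Psi\le-3\kappa$ on a neighbourhood of $\{v\in T:\theta\le\|v\|\le1+\theta\}$.

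Take $\bar x=x_o+\varepsilon y+o(\varepsilon)$ in $\Gamma$, and take $x$ from Proposition 4. If $v$ satisfies the premises of (13), then (18) gives

$$0\ge\frac{f(x+rv)-f(x)}{r\varepsilon}\ge-\Psi(v)-2\kappa.$$

Thus $\Psi(v)\ge-2\kappa$. Also $f(x+rv)-f(x)=O(r\varepsilon)$, so $\mathrm{dist}(v,T)=o(1)$. Hence $\|v\|<\theta$, and (13) yields a point of $S_n(r)$ of the form $x_o+\varepsilon y+o(\varepsilon)$. Applying this to finite nets of $\Sigma$ proves the convergence.

The upper bound on the number of points is Proposition 3(ii). The lower bound follows from the count in Proposition 4, applied as above with $y=0$, $g=\gamma g_o$ and $\gamma$ arbitrarily small. □

Theorem 7 does not distinguish minima from saddle points or maxima. That distinction appears at the radius $n^{-1/3}$. Let $\mathbb W$ be Gaussian white noise of intensity $\lambda$. Let $\zeta(y):=\int\chi_y\,d\mathbb W$, taken with continuous paths, and put

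$$Y(y):=\tfrac12y^TQy-\zeta(y),\qquad S(t):=\{y\in T:\ Y(y)\le Y(y')\text{ for all }y'\in T\cap B(y,t)\}.$$

If $x_o$ is a local minimizer of (1), let $\psi_n$ be the set of minimizers of $f$ on $C_n\cap V$. Otherwise put $\psi_n:=\emptyset$.

<u>Theorem 8:</u>

Let $x_o$ be a regular, nondegenerate KKT point and $r\to0$.

(i) If $n^{1/3}r\to t\in(0,\infty)$, then $n^{1/3}(S_n(r)\cap V-x_o)$ converges in distribution to $S(t)$, in the Hausdorff distance with $\emptyset$ as an isolated point. The set $S(t)$ is almost surely finite, and it has at least two points with positive probability.

(ii) We have $S_n(r)\cap V=\psi_n$ whp if and only if $n^{1/3}r\to\infty$.

<u>Proof:</u>

*The limit set.* A continuous Gaussian process on a compact metric space whose increments have positive variance has almost surely a unique minimizer ([8], Lemma 2.6). By (R2) this applies to $Y$ on every union of two rational balls in $T$. So, almost surely, distinct local minimizers of $Y$ on $T$ have distinct values.

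For $y_o\in T$ and small $\theta\ge0$, let $g[y_o,\theta]$ be the indicator of $\{-2t\le u-a_i^Ty_o\le-\theta\}$. For this $g$ and $\|y'-y_o\|\le2t$,

$$G_g(y_o)-G_g(y')=\lambda(a_i^Ty'<u\le a_i^Ty_o-\theta)\ge\omega(y'-y_o)-K\theta,\tag{19}$$

and the left side vanishes on $B(y_o,\theta)$.

Take $\theta>0$ small and write $\zeta=\zeta'+\eta G_g$, with $\eta$ normal and independent of $\zeta'$. The minimizer $y$ of $Y$ on $T\cap B(y_o,\theta)$ does not depend on $\eta$. By (19) and (R2),

$$\min\{Y(y'):\ y'\in T,\ \|y'-y\|=t\}-Y(y)$$

is strictly increasing in $\eta$, and so is almost surely nonzero. Countably many such balls cover $T$. Hence, almost surely, each $y\in S(t)$ is the only minimizer of $Y$ on $T\cap B(y,t)$. By continuity, the same holds on $T\cap B(y,t')$ for some $t'>t$.

Next choose a vector in $T$ with nonzero projection onto every $W_i$. Let $y_2$ be a large multiple of it, $y_1:=0$ and $g:=g[y_1,0]+g[y_2,0]$. By (A2), the contribution of either summand to $G_g$ is nearly constant on the ball of radius $2t$ around the other point. So (19) gives $G_g(y_j)-G_g(y')\ge c$ for $y'\in T$ with $t\le\|y'-y_j\|\le2t$. For large $K$, the field $Y-KG_g$ therefore has two local minimizers of radius $t$ with positive probability. By the Cameron–Martin theorem its law is equivalent to that of $Y$. Thus $\mathbb P(\#S(t)\ge2)>0$.

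*Convergence.* Put $h:=n^{-1/3}$ and

$$f_n(y):=h^{-2}\big(f(x_o+hy)-f(x_o)\big)+h(N(x_o)-k),$$

$$Y_n(y):=h^{-2}\big((f-\Phi)(x_o+hy)-(f-\Phi)(x_o)\big)-h\big(\xi(x_o+hy)-\xi(x_o)\big).$$

Then $h(N(x_o+hy)-k)=f_n(y)-Y_n(y)$. So the empirical program becomes

$$\min\{f_n(y):\ f_n(y)\ge Y_n(y)\}.$$

By (3) and Lindeberg's theorem, the finite-dimensional laws of $Y_n$ converge to those of $Y$. By (5), $h\,\mathrm{osc}(x,\theta h)$ exceeds $\kappa$ with probability at most $Ke^{-c\kappa^2/\theta}$ for large $n$. A bounded set is covered by $O(\theta^{-m})$ balls of radius $\theta$, so $Y_n$ is asymptotically equicontinuous. Also $hf_n(y)\to\nabla f(x_o)^Ty$ locally uniformly in probability. By almost sure representation ([18], Theorem 1.10.4), we may assume that both convergences hold locally uniformly almost surely.

For $y'\in T$ and $w>Y(y')$, the intermediate value theorem gives $y_n'\to y'$ with $f_n(y'_n)=w$. These points are feasible for large $n$.

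Let local solutions $y_n$ of radius $r/h$ converge to $y$ along a subsequence. They are boundary points of the feasible set, so $f_n(y_n)\to Y(y)$, and hence $y\in T$. The points $y'_n$ just constructed exclude $Y(y')<Y(y)$ for $y'\in T$ with $\|y'-y\|<t$. Thus $y\in S(t)$.

Conversely, let $y\in S(t)$, and let $y_n$ minimize $f_n$ over the feasible part of $B(y,t')$. Then $Y_n(y_n)\le f_n(y_n)\le Y(y)+o(1)$. Every cluster point therefore lies in $T$ and has $Y$-value at most $Y(y)$. So $y_n\to y$, and $y_n$ is eventually a local solution of radius $r/h$.

By Lemma 6 the rescaled sets are bounded in probability. Hence $S(t)$ is almost surely bounded. It is finite because its points are more than $t$ apart. This proves (i).

*Proof of (ii).* If $n^{1/3}r\not\to\infty$, then $r\le th$ along a subsequence, for some $t$. By what has been shown, with probability bounded away from zero $S_n(th)\cap V$ contains two points with different values of $f$. They belong to $S_n(r)$ and cannot both lie in $\psi_n$.

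Now let $n^{1/3}r\to\infty$. By Lemma 6, $S_n(r)\cap V$ lies within distance $o_{\mathbb P}(r)$ of $x_o$.

If $Q$ is positive definite on $T$, then $x_o$ is the only solution of (1) restricted to $V$. Since $\nabla\Phi(x_o)\ne0$ and $\sup_V|\xi|/n\to0$ in probability, $\psi_n$ is whp nonempty and tends to $x_o$ ([16], Proposition 1). Thus $\psi_n\subseteq S_n(r)$ whp. Every point of $S_n(r)\cap V$ is then within distance $r$ of $\psi_n$, and so belongs to $\psi_n$.

Otherwise choose $v\in T$ with $\|v\|=\frac12$ and $v^TQv<0$. For $\|x-x_o\|=o(r)$, (17) gives $\Phi(x+rv')-\Phi(x)\ge cr^2$. By (5), $\mathrm{osc}(x_o,2r)=O_{\mathbb P}(\sqrt{nr})=o_{\mathbb P}(nr^2)$. So $x+rv'$ is feasible whenever $x$ is, and it is better. Hence whp $S_n(r)\cap V=\emptyset$. □

Combinatorial methods measure neighbourhoods in scenarios. Let $\tilde S_n(j)$ be the set of those $x\in C_n$ for which every better point of $C_n$ violates more than $j$ of the scenarios satisfied at $x$.

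<u>Corollary 9:</u>

Let $f$ be convex, $x_o$ regular and $j=j_n=o(n)$.

(i) If $j=o(\log n)$, then $\mathrm{dist}(x_o,\tilde S_n(j))\to0$ in probability.

(ii) If $j/\log n\to\infty$, then for suitable $c,K$ whp

$$S_n(Kj/n)\cap V\ \subseteq\ \tilde S_n(j)\cap V\ \subseteq\ S_n(cj/n).$$

In the situation of (ii), $\tilde S_n(j)$ thus stays away from $x_o$ unless $x_o$ is a KKT point. At a nondegenerate KKT point, $\tilde S_n(j)\cap V=\psi_n$ whp if and only if $j/n^{2/3}\to\infty$.

<u>Proof:</u>

The sets $X(z)$ are convex, so a scenario lost along a ray stays lost.

(i) Take the local solution obtained from (16) for a small $t>0$. The segment from it to any better feasible point crosses the boundary of $B(x,(1+\theta)r)$, at a point where $f\le f(x)$. By (16), at least $\kappa t\log n$ scenarios have been lost there.

(ii) Let $h\to0$ and $nh/\log n\to\infty$. Cover $V$ by $O(h^{-m})$ balls of radius $h$, and apply Lemma 1 and (3). Whp, for all $x\in V$ and $v\in B$, the number of scenarios lost between $x$ and $x+hv$ differs from $nh\,\omega(v)$ by at most $\kappa nh$. Here $\kappa$ is small if $V$ is small.

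For $h=cj/n$ this number is at most $j$, which gives the second inclusion. For $h=Kj/n$ it exceeds $j$ whenever $\|v\|=1$ and $f(x+hv)\le f(x)$, by (R2). The segment argument then gives the first inclusion. The remaining claims follow from Theorems 5 and 8 and the proof of Theorem 8(ii). □

We finish with a model in which only the right-hand side is random:

$$\min\{x_1+\dots+x_m:\ F(x)\ge p_o\}.\tag{20}$$

Here $A$ is the unit matrix and $\|\cdot\|$ is the maximum norm. Any positive cost vector can be brought to this form by scaling the variables.

<u>Corollary 10:</u>

Let the distribution function $F$ satisfy (A1) and have positive partial derivatives. Then every $x_o\in\Gamma$ is regular for (20). With $w_i:=\partial_iF(x_o)$,

$$R(x_o)=\min_{\gamma\ge0}\ \max\Big\{\max_iw_i\ell(\gamma/w_i),\ \frac1{m-1}\sum_iw_i\ell(\gamma/w_i)\Big\}.$$

For $m=2$ this equals $(\sqrt{w_1}-\sqrt{w_2})^2$. At a nondegenerate KKT point all $w_i$ have a common value $w$, we have $Q=-\nabla^2F(x_o)$, and $\Sigma$ consists of those $y\in T$ for which some $\gamma\in\mathbb R$ satisfies

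$$\max_i((Qy)_i+\gamma)^2\le2w,\qquad\sum_i((Qy)_i+\gamma)^2\le2(m-1)w.$$

<u>Proof:</u>

The $W_i$ are the coordinate axes and $\omega(v)=\sum_iw_i\max\{-v_i,0\}$. So (A2), (R1) and (R2) hold, and

$$\max_JI_J/d_J=\max\{\max_iI_{\{i\}},\ I/(m-1)\}.$$

The constraint in (14) reads $\sum_i\Psi_i(v_i)\le0$ on $H$, where $\Psi_i(v_i):=w_i\int_0^{v_i}(1+g(i,u))\,du$. Differences of unit vectors give $\Psi_i(1)\le-\Psi_j(-1)$ for $i\ne j$. Hence there is $\gamma\ge0$ with

$$\min\{\Psi_i(1),w_i\}\le\gamma\le\max\{-\Psi_i(-1),w_i\}\qquad\text{for all }i.$$

Apply Jensen's inequality on $[0,1]$ if $w_i>\gamma$, and on $[-1,0]$ if $w_i<\gamma$. It gives $I_{\{i\}}(g)\ge w_i\ell(\gamma/w_i)$.

Conversely, for given $\gamma$ put $1+g=\gamma/w_i$ on these intervals and $g=0$ elsewhere. This attains the bounds. It is admissible, because $\Psi_i(v_i)\le\gamma v_i$ on $[-1,1]$. For $m=2$ the best choice is $\gamma=\sqrt{w_1w_2}$.

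The same argument applies to $\Sigma$, with $\Psi_i(v_i):=-(Qy)_iv_i+w\int_0^{v_i}g(i,u)\,du$. Changing the slope $-(Qy)_i$ to $\gamma$ on a unit interval now costs $((Qy)_i+\gamma)^2/(2w)$. □

Corollary 10 covers all nondegenerate normal distributions. For these, (20) is a convex program [15], and yet its empirical local solutions of radius $o((\log n)/n)$ approach every point of $\Gamma$.

A single constraint $a^Tx\ge1$ with nondegenerate normal $a$, as in [13], is covered as well. After division by the Euclidean norm of $a$, it satisfies (A1) and (A2) with $W_1=\mathbb R^m$. Condition (R1) is then void, and (R2) means $\nabla f(x_o)^Tx_o>0$.

The borderline $tR(x_o)=1$ in Theorem 5, degenerate KKT points and active deterministic constraints are not treated here.
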